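# Iterated-Logarithm Thresholds for Reading the Infection Sequence of a Cascade from Its Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Magner's message spreading model, each vertex reached by an independent cascade receives a noisy, biased average of its infectors' messages. Suppose that the cascade has reached every vertex and that the infection times are lost. We ask which generations of the cascade can be recovered from the messages. On an Erdős–Rényi graph with edge probability $p$ and transmission probability $q$, let $npq=n^{\beta+o(1)}$, where $1/(k+1)<\beta<1/k$ and $k\ge2$. We prove that each generation $i\le k-2$ has its own all-or-nothing threshold, at
$$npq^2=\chi^{-1}\underbrace{\log\log\cdots\log}_{k-i}\,n,$$
where $\chi$ is an explicit chi-squared divergence. Above the threshold, a polynomial-time algorithm recovers the generation exactly. Below it, no estimator finds a positive fraction of the generation, even when given all earlier generations. In particular, older generations are easier to recover, and the source is the easiest.

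**Keywords:** spreading processes, independent cascade, message mutation, all-or-nothing threshold, iterated logarithm

## 1. Introduction

An opinion or a genome that spreads through a network changes along the way. Magner (2022) models this by attaching a real-valued *message* to each vertex of an independent cascade. A newly infected vertex averages the messages of its infectors, moves the result toward a bias, and adds noise. That paper estimates the model parameters from the messages together with the infection sequence $(S_0,S_1,\dots)$, where the *generation* $S_j$ is the set of vertices infected at time $j$.

Messages can be collected long after a cascade has ended, whereas infection times usually have to be recorded as it runs. It is therefore natural to ask how much of the infection sequence the messages already contain.

**Recovery of generations from messages** We observe the graph, the vertex features, and one message per vertex, all from a single completed cascade. The parameters are known, and the task is to find $S_i$. In our regime every vertex is infected with high probability, so the infected set is of no help.

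**Obstacles**

- A single message has a bounded likelihood ratio for membership in $S_i$, while $S_i$ occupies a polynomially small fraction of the graph. Evidence has to be pooled over many descendants.
- The depth-$k$ neighborhood of a vertex is the whole graph, so the problem does not reduce to one on a tree.
- Two unrelated candidate histories share polynomially many early vertices by chance. This obstructs a direct second moment proof of impossibility.

### 1.1. Prior work/State of the art

We know of no earlier threshold for recovering the source, or any other generation, from the messages of a completed cascade.

**Inference of the history of a cascade** Source estimation has been studied from the infected set (Shah and Zaman, 2011; Zhu and Ying, 2015) and from the currently active set (Berenbrink et al., 2022). It has also been studied from arrival times at sensors (Pinto et al., 2012) and from noisy time series (Sridhar and Poor, 2021). Göktürk (2026) gives algorithms that reconstruct a history from snapshots. All of these need either temporal information or a cascade that has not covered the graph.

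**Mutating messages** Work on noisy broadcasting (Mossel and Peres, 2003; Jackson et al., 2018; Jiradilok and Mossel, 2024) asks for the *value* of the original message. Here the unknown is the route that it took.

**Related techniques** In hidden clique and hidden community problems, a round of belief propagation can exponentiate the signal-to-noise ratio (Deshpande and Montanari, 2015). This underlies the $\log^* n$ round count of Hajek et al. (2018), whose matching converse concerns local algorithms. Our algorithm uses the same amplification, implemented by repeated thresholding in the spirit of Dekel et al. (2014).

Our converse holds for all estimators. Its basic step is the planting trick of Achlioptas and Coja-Oghlan (2008), in the form used by Mossel et al. (2022) to prove the spread lemma.

### 1.2. Our contributions

We determine the recovery threshold of each of $S_0,\dots,S_{k-2}$, including its constant, and attain it in polynomial time. The main work is the converse. It shows that no method gains more than one exponentiation of the signal per generation. To prove it, we apply the planting trick one generation at a time and remove the contribution of chance overlaps after each application.

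### 1.3. Organization of the paper

Section 2 contains the model and the theorems, and Section 3 lists what remains open. Section 4 collects notation. All proofs are in Section 5.

## 2. Main results

### 2.1. Problem statement and notation

**Definition 1 (Cascade with messages; Kempe et al., 2003; Magner, 2022)** *Let $G\sim G(n,p)$, and give each vertex $v$ a feature vector $f_v$. The set $S_0$ consists of one uniformly random vertex, whose message $\xi$ is uniform on $[0,1]$. At time $j\ge1$, every vertex of $S_{j-1}$ transmits to each uninfected neighbor independently with probability $q$. The newly infected vertices form $S_j$.*

*Let $\mathcal I(v)$ be the set of vertices that transmit to $v\in S_j$. The message of $v$ is*
$$M_v\sim\mathcal D(\tau(z_v)),\qquad \tau(z)=ab+(1-a)z,\qquad z_v=\frac{\sum_{w\in\mathcal I(v)}|f_w^Tf_v|\,M_w}{\sum_{w\in\mathcal I(v)}|f_w^Tf_v|}.$$
*Here $a,b\in(0,1)$ are fixed, and $\mathcal D(\mu)$ is a distribution on $[0,1]$ with mean $\mu$.*

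Let $P(x,\cdot)$ be the density of $\mathcal D(\tau(x))$, and put
$$r=pq,\qquad R=npq,\qquad \lambda=npq^2 .$$
Thus $R$ is the reproduction number. We make three assumptions throughout.

1. $R=n^{\beta+o(1)}$, with $1/(k+1)<\beta<1/k$ for an integer $k\ge2$.
2. $P$ is positive and Lipschitz on $[0,1]^2$. This holds, for example, if $\mathcal D(\mu)$ is the exponential tilt of the uniform distribution with mean $\mu$.
3. The features are iid from a fixed, finitely supported distribution $\varphi$, and all inner products within its support are nonzero.

The *data* are $G$, the features, and the messages. An uninfected vertex, if there is one, has a blank message. We write $\ell_1=\log n$, $\ell_{j+1}=\log\ell_j$, and $S_{\le j}=S_0\cup\dots\cup S_j$.

### 2.2. Main theoretical results

With high probability $|S_j|\sim R^j$ for $j\le k$, and $S_{k+1}$ contains all other vertices. A typical vertex of $S_1,\dots,S_k$ has one infector. A vertex of $S_{k+1}$ has polynomially many, so its input $z_v$ concentrates at the $k$-fold iterate $\tau^k(\xi)$. The last generation therefore forms a homogeneous background, against which the children of an early vertex stand out slightly.

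**Definition 2 (Contrast)** *The background density and the contrast are*
$$Q_\xi=P(\tau^k(\xi),\cdot),\qquad \chi(\xi)=\max_{x\in[0,1]}\int_0^1\frac{P(x,y)^2}{Q_\xi(y)}\,dy-1 .$$

The function $\chi$ is continuous. It is positive because the mean of $P(x,\cdot)$ varies with $x$.

**Theorem 3 (Exact recovery above the threshold)** *Fix $0\le i\le k-2$ and $\epsilon\in(0,1)$. There is a randomized polynomial-time algorithm that computes $\hat S_0,\dots,\hat S_i$ from the data such that*
$$\Pr\Big[\lambda\chi(\xi)\ge(1+\epsilon)\ell_{k-i}\ \text{ and }\ (\hat S_0,\dots,\hat S_i)\ne(S_0,\dots,S_i)\Big]\to0 .$$

The converse allows the estimator to return a list that is polynomially longer than $S_i$.

**Theorem 4 (No recovery below the threshold)** *Fix $0\le i\le k-2$ and $\epsilon\in(0,1)$. Let $N_0=n/\sqrt R$, and let $N_i=R^{i+1}$ for $i\geq1$. Let $\hat S$ be any set of at most $n^{-\epsilon}N_i$ vertices computed from the data and $S_0,\dots,S_{i-1}$. Then, with $0/0=0$,*
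$$\mathbb E\left[\frac{|\hat S\cap S_i|}{|S_i|}\;\mathbf 1\{\lambda\chi(\xi)\le(1-\epsilon)\ell_{k-i}\}\right]\to0 .$$

For $i\ge1$ and $\lambda\ge1$, the exponent of the list size is optimal. Indeed, $S_i$ lies among the $O(R^{i+1}/\lambda)$ neighbors of $S_{i-1}$.

Taking $i=0$ gives the critical transmission probability for finding the source.

**Corollary 5 (The source)** *Let $np=n^\alpha$ with $2/(k+1)<\alpha<2/k$, and let $q=\sqrt{c\,\ell_k/(np)}$ for a constant $c>0$. If $c\min\chi>1$, the source can be found with probability $1-o(1)$. If $c\max\chi<1$, every estimator finds it with probability $o(1)$.*

Thus $\log\log n$ governs average degree $n^{0.8}$, and $\log\log\log n$ governs average degree $n^{0.6}$.

**Remark 6 (Where the threshold comes from)** *A vertex of $S_{k-1}$ with message $x$ has about $R$ children among $np$ neighbors. Its neighbors' messages give a squared signal-to-noise ratio of $\lambda\chi^2(P(x,\cdot)\,\|\,Q_\xi)$. Each step toward the source exponentiates this ratio, and identification needs a ratio of order $\log n$. The first exponentiation is dominated by the most conspicuous messages, which is why $\chi$ is a maximum over $x$ and not an average.*

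## 3. Conclusions and future work

The messages of a completed cascade determine its early generations one after another, oldest first, as $npq^2\chi$ passes $\ell_k,\ell_{k-1},\dots,\ell_2$. There is no computational gap at any of these thresholds.

Our results do not cover the generations $S_{k-1}$ and $S_k$, the exponents $\beta=1/k$, or continuously distributed features. The case $R=n^{o(1)}$ is also open. There $k$ grows with $n$, and we expect the critical value of $npq^2$ to become bounded once $k$ exceeds $\log^*n$.

## 4. Glossary of notation

1. $r=pq$, $R=npq$, and $\lambda=npq^2=R^2/(np)$.
2. $\ell_j$ – The $j$-fold iterated logarithm of $n$.
3. $\mathcal N(v)$, $\mathcal I(v)$ – The neighbors and the infectors of $v$.
4. $\mathrm{Ch}(w)=\{u:w\in\mathcal I(u)\}$ – The children of $w$.
5. $P$, $Q_\xi$, $\chi$ – The message kernel, the background density, and the contrast.
6. $\rho=n^{-\gamma}$, where $\gamma>0$ is fixed so that $R$, $n/R^k$ and $R^{k+1}/n$ all exceed $\rho^{-10}$ for large $n$.
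7. $\omega_j=R^{2j}/n$ – The mean overlap of two random sets of size $R^j$.
8. $\bar\Phi$ – The standard normal upper tail.
9. $c,C$ – Positive constants independent of $n$, which may change from line to line. A quantity is *negligible* if it is $O(n^{-c})$.

## 5. Proofs

### 5.1. Preliminaries

We can generate the cascade before the graph. At time $j$, each uninfected vertex includes each element of $S_{j-1}$ among its infectors independently with probability $r$. Given the cascade, the edges are independent, and a pair is a *non-edge* with probability
$$0\ \text{ if it transmitted},\qquad \frac{1-p}{1-r}\ \text{ if it was tested and did not transmit},\qquad 1-p\ \text{ if it was never tested}.\tag{1}$$
When all vertices are infected, the untested pairs are those within one generation.

By (1), adding independent random edges to $G$ produces the same model with the same $r$ and a larger $p$. An observer can therefore lower $\lambda$ without changing the cascade.

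In Theorem 3, we lower $\lambda$ to $(1+\epsilon)\ell_{k-i}/\min\chi$ if it is larger. In Theorem 4, the claim for $\lambda=(1-\epsilon)\ell_{k-i}/\max\chi$ implies the claim for all smaller $\lambda$. Discarding also the values for which the events in the theorems are empty, we may assume
$$\lambda=\Theta(\ell_{k-i}).$$
In particular, $\lambda\to\infty$, $\lambda=O(\log\log n)$, and $p,q\le\rho$.

**Lemma 7 (Regularity of the cascade)** *Fix a bounded number of deterministic vertex sets $W$. With probability $1-o(1)$, the following hold.*

*(a) $|S_j|=(1+O(\rho))R^j$ for $j\le k$, all other vertices lie in $S_{k+1}$, and $|\mathcal I(v)|\le\rho R$ for all $v$.*

*(b) $z_v=\tau^k(\xi)+O(\rho)$ for all $v\in S_{k+1}$.*

*(c) Put $P_w=P(M_w,\cdot)$ for $w\in S_{\le k-1}$ and $P_w=Q_\xi$ for $w\in S_k$. Uniformly over these $w$ and over functions $\psi$ of bounded supremum and Lipschitz norms,*
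$$\frac1R\sum_{u\in \mathrm{Ch}(w)\cap W}\psi(M_u)=\frac{|W|}n\int\psi P_w+O(\rho),\qquad \frac1n\sum_{u\in W}\psi(M_u)=\frac{|W|}n\int\psi Q_\xi+O(\rho).$$

**Proof** Reveal each feature when its vertex is infected. Given the past, the uninfected vertices then behave independently at each step. Part (a) follows from Chernoff bounds.

For (b), condition on $f_v$ and on the number of infectors of $v\in S_j$ with each feature value. The infectors with a given value form a uniform sample of the vertices of $S_{j-1}$ with that value. The conditional mean of $z_v$ is therefore a convex combination of the average messages of these groups.

By Hoeffding's inequality and induction, for $1\le j\le k$ each feature value is carried by a constant fraction of $S_j$, whose average message is $\tau^j(\xi)+O(\rho)$. At time $k+1$, each vertex samples at least $c\rho^{-10}$ infectors from each group. So (b) fails at a given vertex with probability at most $\exp(-n^c)$.

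For (c), given the past, an uninfected vertex becomes a child of the active vertex $w$ and receives a message at most $t$ with probability $r(\int_0^tP_w+O(\rho))$. For $w\in S_{\le k-1}$, this is because a second infector has probability $O(R^k/n)$. For $w\in S_k$, it follows from the proof of (b). Apply Chernoff bounds for all $w$ and all $t$ in a grid of spacing $\rho$, and integrate by parts. The second estimate is proved in the same way. ∎

### 5.2. Proof of the recovery theorem, Theorem 3

It suffices to compute a set $U_i$ with $S_i\subseteq U_i\subseteq S_{\le i}$. The hypothesis for $i$ implies the hypothesis for every smaller index. We can thus compute $U_0,\dots,U_i$, lowering $\lambda$ separately for each, and take $\hat S_j=U_j\setminus(U_0\cup\dots\cup U_{j-1})$.

**The algorithm** Apply $\tau^{-1}$ to the average of all messages and project onto $[0,1]$ to get $\hat z$. By Lemma 7(c), $\hat Q=P(\hat z,\cdot)$ equals $Q_\xi+O(\rho)$. Use a grid to choose $x_*$ maximizing $\int P(x,\cdot)^2/\hat Q$ up to $o(1)$.

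Split $[n]$ into $B$ nearly equal deterministic blocks, where $B$ is a large constant. Run the following procedure once with each block in the role of $W_i$. Let $W_{i+1},\dots,W_{k-1}$ be further distinct blocks, and let $W_k$ be the union of the remaining ones. For $u\in W_k$, set $\psi(u)=P(x_*,M_u)/\hat Q(M_u)$. Then, for $j=k-1,\dots,i$:

1. On $W_{j+1}$, let $\tilde\psi$ be $\psi$ minus its average, and let $E_{j+1}=n^{-1}\sum_{u\in W_{j+1}}\tilde\psi(u)^2$.
2. For $w\in W_j$, compute
$$T(w)=(npE_{j+1})^{-1/2}\sum_{u\in\mathcal N(w)\cap W_{j+1}}\tilde\psi(u).$$
3. If $j>i$, set $\psi(w)=\mathbf 1\{T(w)>2\sigma_j\}$, where $\sigma_j^2=(1+\epsilon/2)\ell_{j-i+1}$. If $j=i$, put $w$ in $U_i$ when $T(w)>4\sqrt{\log n}$.

**One round** Condition on a cascade that satisfies Lemma 7 and $\lambda\chi(\xi)\ge(1+\epsilon)\ell_{k-i}$. Condition also on the edges used in earlier rounds of the current run. The scores $T(w)$, $w\in W_j$, use disjoint sets of fresh pairs, so they are independent.

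We check below that $E_{j+1}\ge n^{-o(1)}$. By (1), each score is then a sum of independent terms of negligible size, and its variance differs negligibly from $1$. Its mean is
$$\bar T(w)=\sqrt{\frac{\lambda}{E_{j+1}}}\;\frac1R\sum_{u\in\mathrm{Ch}(w)\cap W_{j+1}}\tilde\psi(u)+\text{negligible}.\tag{2}$$
To see this, note that $\tilde\psi$ sums to zero, so we may subtract a constant from all edge probabilities at $w$. Subtract $(p-r)/(1-r)$ if $w\in S_{\le k}$, and subtract $p$ otherwise. The pairs that did not transmit then contribute $O(r|S_{\le k}|)=O(\rho R)$ to the unnormalized mean. The infectors of $w$ also contribute $O(\rho R)$.

**Induction** Call $w\in S_{k-1}$ *favorable* if $|M_w-x_*|\le1/B$. Call every vertex of $S_{\le k-2}$ favorable. We show that, with high probability, for $j=k-1,\dots,i$:

- (I) $\bar T(w)$ is negligible for all $w\in W_j\setminus S_{\le j}$.
- (II) Every favorable $w\in W_j\cap S_j$ has $\bar T(w)\ge\sigma_j$ if $j>i$, and $\bar T(w)\ge7\sqrt{\log n}$ if $j=i$.

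Let $j=k-1$, which exceeds $i$. Lemma 7(c) gives $E_k=\chi(\xi)+O(1/B)$ and, with (2), gives (I). For favorable $w$, it gives $\bar T(w)=\sqrt{\lambda\chi(\xi)}\,(1+O(1/B))$. So (II) holds if $B$ is large.

Suppose that (I) and (II) hold for some $j>i$. By the Berry–Esseen theorem, up to negligible errors, $\mathbb E\psi(u)$ equals $\bar\Phi(2\sigma_j)$ for $u\in W_j\setminus S_{\le j}$, and it is at least $\bar\Phi(\sigma_j)$ for favorable $u\in W_j\cap S_j$. Both tails are $n^{-o(1)}$, because $\sigma_j^2=O(\log\log n)$.

Apply Hoeffding's inequality to the sums of $\psi$ over $W_j$ and over all the sets $\mathrm{Ch}(w)\cap W_j$. The average of $\psi$ on $W_j$ is negligibly far from $\bar\Phi(2\sigma_j)$, so $E_j\sim\bar\Phi(2\sigma_j)/B$. A vertex outside $S_{\le j-1}$ has no child in $S_{\le j}$, which gives (I) for $j-1$.

By Lemma 7(c), a vertex $w\in S_{j-1}$ has at least $cR$ favorable children in $W_j$ and at most $2R$ children in all. Since $\bar\Phi(2\sigma_j)=o(\bar\Phi(\sigma_j))$, for $w\in W_{j-1}\cap S_{j-1}$ we get $\bar T(w)>0$ and
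$$\bar T(w)^2\ge c\,\frac{\bar\Phi(\sigma_j)^2}{\bar\Phi(2\sigma_j)}\ge\frac{c\,e^{\sigma_j^2}}{\sigma_j}=\frac{c\,\ell_{j-i}^{\,1+\epsilon/2}}{\sigma_j}.$$
This exceeds every constant multiple of $\ell_{j-i}$, proving (II) for $j-1$.

Finally, Bernstein's inequality gives $|T(w)-\bar T(w)|\le2\sqrt{\log n}$ for all $w\in W_i$ with high probability. A union bound over the $B$ runs yields $S_i\subseteq U_i\subseteq S_{\le i}$. ∎

### 5.3. Proof of the impossibility theorem, Theorem 4

We first give the observer side information under which the generations are independent. We then reveal the edges one generation at a time, from the last to the first, and track the overlap between the truth and a posterior sample.

**Rounding the messages** For $0\le j\le k$, divide $[0,1]$ into *$j$-cells* of length
$$\delta_j=1/\lceil\lambda R^{(j+1)/2}\rceil .$$
Let $[x]_j$ be the midpoint of the $j$-cell containing $x$. Let $P_j(z,\cdot)$ be $P(z,\cdot)$ averaged over each $j$-cell. Put $z_*=\tau^k([\xi]_0)$ and $\chi_*=\chi([\xi]_0)$. We change the process in two ways.

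- For $v\in S_j$ with $1\le j\le k+1$, compute $z_v$ from the rounded messages $[M_w]_{j-1}$. If $j\le k$, draw $M_v$ from $P_j(z_v,\cdot)$.
- At time $k+1$, put all remaining vertices in $S_{k+1}$. Before drawing $M_v$, project $z_v$ onto $\{z\in[0,1]:|z-z_*|\le C\rho\}$. Take $z_v=z_*$ if $\mathcal I(v)$ is empty.

The first change alters each conditional message density at time $j$ by $O(\delta_{j-1})$. The densities are bounded below and $\mathbb E|S_j|\le R^j$. By the chain rule, the Kullback–Leibler divergence between the two processes is at most $C\sum_{j=1}^{k+1}R^j\delta_{j-1}^2=O(\lambda^{-2})$.

By Lemma 7, the second change has no effect with high probability. The total variation cost is thus $o(1)$, and we work with the modified process from now on. The graph is still generated by (1).

**Side information** Let $c_0=\min P$, and define
$$h_j(z,y)=\frac{c_0}{2k\lambda}\quad(0\le j<k),\qquad h_k(z,y)=\Big(1-\frac1\lambda\Big)P_k(z_*,y),\qquad h_{k+1}=P-\sum_{j\le k}h_j .$$
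For $|z-z_*|\le C\rho$, we have $c/\lambda\le h_{k+1}(z,y)\le C/\lambda$.

Give each $v\in S_{k+1}$ the *label* $j$ with probability $h_j(z_v,M_v)/P(z_v,M_v)$, independently. For $j\le k$, give the vertices of $S_j$ the label $j$. Let $V_j$ be the set of vertices with label $j$.

For $j\le k$, call the vertices of $S_j$ *real* and those of $V_j\setminus S_j$ *decoys*. A *class* of $V_j$ consists of its vertices with a given feature and with messages in a given $j$-cell. Let $\pi_v$ be the fraction of real vertices in the class of $v$.

The side information $\Xi$ consists of all labels, features and messages, together with the number of real vertices in each class. It determines the sizes $|S_j|$, the values $z_*$ and $\chi_*$, and the density
$$\nu(y)=\frac1{|S_{k-1}|}\sum_{w\in S_{k-1}}P([M_w]_{k-1},y).$$
By an *$r$-subset* of a set we mean a random subset containing each element independently with probability $r$.

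**Lemma 8 (Conditional structure)** *Given $\Xi$, the sets $S_0,\dots,S_k$ are independent, and each is uniform subject to its class counts. Given also $S=(S_0,\dots,S_k)$, the infector sets are independent, with the following laws.*

- *For $u\in S_j$ with $1\le j\le k$: an $r$-subset $I$ of $S_{j-1}$, reweighted by $\mathbf 1\{I\neq\emptyset\}P_j(z_u(I),M_u)$.*
- *For a decoy: an $r$-subset of $S_k$.*
- *For $u\in V_{k+1}$: an $r$-subset $I$ of $S_k$, reweighted by $h_{k+1}(z_u(I),M_u)$.*

**Proof** The joint density of infector sets, labels and messages is a product over vertices. The source contributes a constant. A vertex infected at time $j$ contributes $(1-r)^{|S_{\le j-2}|}$, times the $r$-subset probability of its infector set, times a weight. For a decoy with label $j'$, the weight is $h_{j'}$, which does not depend on $z$. In the other cases it is the weight stated above. This proves the second assertion.

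Now sum out the infector sets. The factor of a vertex in $V_{k+1}$ depends on $S$ only through the class counts. The factor of any other vertex depends only on these counts, on its class, and on whether it is real. The product is therefore the same for all $S$ with the given counts. ∎

With probability $1-o(1)$, the side information has the following properties.

- (G1) $|S_j|\sim R^j$ for $j\le k$, and $|V_k|=n-O(n/\lambda)$.
- (G2) Uniformly over the classes of $V_k$, the class with feature $f$ and midpoint $y$ has $(1+o(1))\,n\varphi(f)\delta_kP(z_*,y)$ vertices. Of these, $(1+o(1))R^k\varphi(f)\delta_k\nu(y)$ are real.
- (G3) $\sum_{v\in V_j}\pi_v^2\le\lambda^4\omega_j$ for $1\le j<k$, and $\sum_{v\in V_0}\pi_v^2\le\lambda^4\sqrt R/n$.

The first two follow from Chernoff bounds, since $R^k\delta_k\ge R^{(k-1)/2}/(2\lambda)$ is polynomially large.

For (G3), every class of $V_j$ has at least $cn\delta_j/\lambda$ decoys with high probability. This settles $j=0$. For $j\ge1$, given the past, the number of real vertices in a class is binomial with mean $O(R^j\delta_j)$. By Markov's inequality, the squares of these numbers sum to at most $\lambda(R^j+R^{2j}\delta_j)$ with high probability. Since $1/\delta_j\le2\lambda R^j$, we obtain $\sum_{V_j}\pi_v^2\le C\lambda^3\omega_j$.

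Fix $\Xi$ satisfying (G1)–(G3). By continuity of $\chi$, we may assume
$$\lambda\chi_*\le(1-\epsilon/2)\ell_{k-i}.\tag{3}$$
Fix also the revealed sets $S_0,\dots,S_{i-1}$, and let $\Pi$ be the resulting product law of $S$. For $j\ge i$, sampling without replacement gives
$$\Pi(F\subseteq S_j)\le\prod_{v\in F}\pi_v\qquad(F\subseteq V_j).\tag{4}$$

**Splitting the graph by generation** Failed transmissions carry information too, and we must assign each of them to one generation. Call an ordered pair $(w,u)$ of distinct vertices a *slot* if $w$ has the smaller label, or if both labels are below $k$. Its base probability $p_{wu}$ is $1-\sqrt{1-p}$ if both labels are below $k$, and $p$ otherwise.

Given $S$ and the infector sets of the non-decoys, open the slots independently with probabilities $p_{wu}+(1-p_{wu})\zeta_{wu}$. Here $\zeta_{wu}=0$ if $w$ is a decoy, and for $w\in S_j$,
$$\zeta_{wu}=\begin{cases}1&\text{if } w\in\mathcal I(u),\\ 0&\text{if } w\notin\mathcal I(u)\text{ and }u\in S_j\cup\dots\cup S_{k-1},\\ -r/(1-r)&\text{otherwise.}\end{cases}$$
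These are valid probabilities because $p_{wu}\ge p/2\ge r$. We set $\zeta_{wu}=0$ when $(w,u)$ is not a slot.

Join two vertices if a slot between them is open. Add independent edges of probability $p$ inside $V_k$ and inside $V_{k+1}$. The result has the conditional law of $G$, for the following reasons.

- By Lemma 8, the pairs between $S_k$ and the decoys are independent edges of probability $p$ once the decoys' infector sets are summed out. The construction agrees.
- Among the other pairs, one that transmitted has a slot with $\zeta=1$. One that was tested and failed has exactly one slot with $\zeta=-r/(1-r)$, and any second slot has $\zeta=0$. An untested pair has only $\zeta=0$. This matches (1).

Let $Y_j$ record the states of the slots $(w,u)$ with $w\in V_j$. We may give the observer $Y_0,\dots,Y_k$ in place of $G$. These are independent given $S$, and the law of $Y_j$ depends only on $S_j,\dots,S_k$.

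**Correlation of likelihood ratios** Let $\mathbb E_0$ refer to independent slots with their base probabilities, and let $L_j(S)$ be the likelihood ratio of $Y_j$ with respect to this law. For $S,S'$ in the support of $\Pi$, define
$$K_j=\mathbb E_0[L_j(S)L_j(S')],\qquad O_j=|S_j\cap S_j'|,\qquad D_x=\frac1{\omega_k}\sum_{u\in S_k\cap S'_k}\frac{P(x,M_u)^2}{\nu(M_u)^2}.$$
Let $D$ be the maximum of $D_x$ over a grid of $\lceil\lambda\rceil+1$ equally spaced points of $[0,1]$. Since $P$ is positive and Lipschitz, $D_x\le(1+o(1))D$ for all $x$, and $O_k\le C\omega_kD$.

**Lemma 9** *Uniformly in $S,S'$,*
$$K_k\le e^{\rho O_k},\tag{5}$$
$$K_j\le e^{C\lambda O_j}\big(1+C\lambda O_j/\omega_{j+1}\big)^{O_{j+1}}\qquad(j<k),\tag{6}$$
$$K_{k-1}\le\exp\Big(\lambda O_{k-1}\big[(1+o(1))D-1+o(1)\big]\Big).\tag{7}$$

**Proof** Let $e_{wu}$ indicate that $(w,u)$ is open. Then
$$L_j(S)=\prod_u\mathbb E\prod_{w\in S_j}\Big(1+\zeta_{wu}\frac{e_{wu}-p_{wu}}{p_{wu}}\Big),$$
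where the products range over slots and the expectation is over $\mathcal I(u)$.

Put $g_u(F)=\mathbb E\prod_{w\in F}\zeta_{wu}$, and define $g'_u$ in the same way from $S'$. The number $\kappa_u=(1-p_{wu})/p_{wu}\le2/p$ is the same for all $w\in V_j$. Orthogonality gives
$$K_j=\prod_u\Big(1+\sum_{\emptyset\ne F\subseteq S_j\cap S_j'}\kappa_u^{|F|}g_u(F)g_u'(F)\Big).\tag{8}$$
Each factor is nonnegative, being the mean of a product of likelihood ratios.

For nonempty $F$ we have $|g_u(F)|\le\Gamma_u(2r)^{|F|}$, where
$$\Gamma_u=\begin{cases}Cn/R^{j+1}&\text{if } j<k\text{ and }u\in S_{j+1},\\ 1&\text{if } j<k\text{ and }u\notin S_{j+1},\\ C\lambda\rho&\text{if } j=k.\end{cases}$$
In the second case the $\zeta_{wu}$ are deterministic and at most $2r$ in absolute value. For the other two cases, note that under the $r$-subset law the $\zeta_{wu}$ are independent, with $\mathbb E|\zeta_{wu}|\le2r$. In the first case, the reweighting in Lemma 8 has density at most $C/(r|S_j|)$. In the third case, it has density $1+O(\lambda\rho)$, and the $\zeta_{wu}$ are centered under the $r$-subset law.

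Now $\kappa_u(2r)^2\le8\lambda/n$ and $\lambda O_j/n=o(1)$. So the factor of $u$ in (8) is at most $1+C\Gamma_u\Gamma_u'\lambda O_j/n$. For $j=k$, the product is at most $\exp(C\lambda^3\rho^2O_k)$, which gives (5). For $j<k$, the sum of $\Gamma_u\Gamma'_u$ over $u\notin S_{j+1}\cap S'_{j+1}$ is $O(n)$. Each remaining $u$ has $\Gamma_u\Gamma_u'/n\le C/\omega_{j+1}$. This gives (6).

For (7), take $j=k-1$ and use $1+x\le e^x$ in (8). The $O(n/\lambda)$ vertices outside $V_k$ contribute $O(O_{k-1})$ to the exponent. The sets with $|F|\ge2$ contribute at most
$$C(\lambda O_{k-1}/n)^2\sum_u\Gamma_u\Gamma_u'\le C(\lambda O_{k-1}/n)^2\,n(1+D)=o(\lambda O_{k-1})(1+D).$$

It remains to treat $F=\{w\}$ and $u\in V_k$. Here $g_u(\{w\})=(t_{wu}-r)/(1-r)$, where $t_{wu}=\Pr[w\in\mathcal I(u)\mid\Xi,S]$. A nonempty $r$-subset of $S_{k-1}$ is a singleton with probability $1-o(1)$, and the same is true conditionally on its containing $w$. Hence Lemma 8 gives
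$$t_{wu}=(1+o(1))\,\mathbf 1\{u\in S_k\}\,\frac{P(M_w,M_u)}{R^{k-1}\nu(M_u)}.$$
By (G2), $\sum_ut_{wu}\sim R$, and likewise for $t'_{wu}$. Therefore
$$\sum_{u\in V_k}(t_{wu}-r)(t'_{wu}-r)=\frac{R^2}n\Big[(1+o(1))D_{M_w}-2+1+o(1)\Big].$$
Multiply by $\kappa_u/(1-r)^2\sim1/p$, recall that $R^2/(np)=\lambda$, and sum over $w\in S_{k-1}\cap S'_{k-1}$. ∎

**Revealing one generation at a time** Let $\Pi_j$ be the posterior law of $S$ given $Y_j,\dots,Y_k$, with $\Pi_{k+1}=\Pi$. Then
$$\Pi_j(S')=\frac{\Pi_{j+1}(S')L_j(S')}{Z_j},\qquad Z_j=\sum_{S'}\Pi_{j+1}(S')L_j(S').$$
The normalizer $Z_j$ is the conditional likelihood ratio of $Y_j$ given $Y_{j+1},\dots,Y_k$. Hence $\Pr[Z_j<1/\lambda]\le1/\lambda$. Let $\mathcal G_j$ be the event that $Z_j,\dots,Z_k$ are all at least $1/\lambda$, so that $\Pr[\mathcal G_0]=1-o(1)$.

Let $\Lambda_j$ be the joint law of the true $S$ and a sample $S'$ from $\Pi_j$, restricted to $\mathcal G_j$ and not renormalized. Write $\langle\cdot\rangle_j$ for integration against $\Lambda_j$. Replacing $1/Z_j$ by $\lambda$ and integrating out $Y_j$ gives the pointwise bound
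$$\Lambda_j(S,S')\le\lambda\,K_j(S,S')\,\Lambda_{j+1}(S,S'),\qquad \Lambda_{k+1}=\Pi\otimes\Pi.\tag{9}$$

We use two further facts. First, $Y_{j+1},\dots,Y_k$ do not involve $S_j$. So under $\Lambda_{j+1}$, the sets $S_j,S_j'$ are independent prior samples, independent of the later generations. Second, $\Lambda_j$ has mass at most $1$, so Hölder's inequality gives
$$\langle X^\theta\rangle_j\le\langle X\rangle_j^\theta\qquad(X\ge0,\ 0<\theta\le1).\tag{10}$$
This second fact removes the cost of chance overlaps between successive uses of (9).

**The last two generations** By (4), for fixed $S$ and numbers $c_u\ge0$,
$$\mathbb E_{S'\sim\Pi}\prod_{u\in S_k\cap S_k'}(1+c_u)\le\exp\Big(\sum_{u\in S_k}c_u\pi_u\Big).$$
By (G2), $\pi_u\sim R^k\nu(M_u)/(nP(z_*,M_u))$ on $V_k$. For $0\le t=o(\omega_k)$, another use of (G2) therefore gives
$$\langle e^{tD_x}\rangle_{k+1}\le\exp\Big((1+o(1))\,t\int\frac{P(x,y)^2}{P(z_*,y)}\,dy\Big)\le e^{(1+\chi_*+o(1))t}.$$

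Put $t_*=\sqrt\rho\,\omega_k$. By (5), $K_k\le e^{o(t_*)D}$. Using (9) and summing over the grid,
$$\langle e^{t_*D}\rangle_k\le2\lambda^2e^{(1+\chi_*+o(1))t_*}.$$
By (10), the same bound holds with $t_*$ replaced by any $t\in[0,t_*]$.

This range includes all $t\le2\lambda|S_{k-1}|$, since $R^{k-1}/\omega_k=n/R^{k+1}\le\rho^{10}$. Combining the bound with (7) and (9), we obtain the case $j=k-1$ of
$$\Lambda_j(O_j=m)\le\lambda^Ce^{\mu_jm}\,(\Pi\otimes\Pi)(O_j=m)\qquad\text{for all }m\ge0,\tag{11}$$
with $\mu_{k-1}=(\chi_*+o(1))\lambda$.

**The recursion** Suppose that (11) holds for some $j$ with $\max(i,1)\le j<k$. By (4) and (G3),
$$(\Pi\otimes\Pi)(O_j=m)\le\sum_{|F|=m}\Pi(F\subseteq S_j)^2\le\frac{(\lambda^4\omega_j)^m}{m!}.$$
With $H_j=\lambda^4\omega_je^{\mu_j}$, it follows that
$$\langle z^{O_j}\rangle_j\le\lambda^Ce^{H_jz}\qquad(z\ge1).\tag{12}$$
This implies
$$\langle z^{O_j}\rangle_j\le\lambda^Ce^{3H_j(z-1)}\qquad(z\ge1).\tag{13}$$
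For $z\ge2$ this is immediate. For $1<z<2$, apply (10) to $X=2^{O_j}$ with $\theta=\log_2z$, and use $2\log_2z\le3(z-1)$.

If $j>i$, apply (9) and (6) at level $j-1$, and use (13) with $z=1+C\lambda m/\omega_j$. This proves (11) for $j-1$, with
$$\mu_{j-1}=\lambda^6e^{\mu_j}.$$

By (3), $\mu_{k-1}\le(1-\epsilon/3)\ell_{k-i}$. If $i<j<k$ and $\mu_j\le(1-\epsilon/3)\ell_{j-i+1}$, then
$$\mu_{j-1}\le\lambda^6\ell_{j-i}^{\,1-\epsilon/3}=o(\ell_{j-i}),$$
because $\lambda=O(\ell_{k-i})=O(\log\ell_{j-i})$. By induction, $\mu_i=o(\log n)$.

**Completing the proof** We claim that
$$\langle O_i\rangle_0\le n^{o(1)}R^{2i}/N_i.\tag{14}$$
For $i=0$, this follows from (11) with $m=1$ and (G3).

For $i\ge1$, we still have to reveal $Y_{i-1},\dots,Y_0$. Since $O_j=|S_j|$ for $j<i$, the bound (6) gives
$$K_0\cdots K_{i-1}\le e^{CR^{i-1}\log n}\big(1+C\lambda R^{i-1}/\omega_i\big)^{O_i}.$$
By (9) and (12), and since $\omega_i\le R^{i-1}$,
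$$\langle2^{O_i}\rangle_0\le\exp\big(n^{o(1)}(R^{i-1}+\omega_i)\big)\le2^A,\qquad A=n^{o(1)}R^{i-1}.$$
The inequality $O_i\le A+2^{O_i-A}$ now gives $\langle O_i\rangle_0\le A+1$, which is (14).

Finally, $\langle O_i\rangle_0=\mathbb E\big[\mathbf 1_{\mathcal G_0}\sum_v\Pi_0(v\in S_i)^2\big]$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\mathbf 1_{\mathcal G_0}|\hat S\cap S_i|\big]=\mathbb E\Big[\mathbf 1_{\mathcal G_0}\sum_{v\in\hat S}\Pi_0(v\in S_i)\Big]\le\sqrt{n^{-\epsilon}N_i\,\langle O_i\rangle_0}\le n^{-\epsilon/2+o(1)}R^i .$$
We have $|S_i|\sim R^i$ and $\Pr[\mathcal G_0]=1-o(1)$. All estimates are uniform over the side information and the revealed sets that we fixed, so averaging over them proves Theorem 4. ∎
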